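\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ON}{\mathrm{ON}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Price}{\mathrm{Price}}

\title{The Price of Never Going Back\\ in the Online Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online multi-armed bandit problem of Roy, Thirumalai and Zurier, $N$ bandits are streamed past a player who can never return to one. We ask how much of the Bayes-optimal payout of the classical problem survives this restriction. The bandits are independent, their priors are known but arbitrary, and their payouts are nonnegative with finite mean.

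When the number of pulls is known and the bandits arrive in random order, we give an online strategy that earns $3/5$ of the classical optimum. The best previous guarantee was $1/2$, and it let the player choose the order. Our bound also holds against the time-indexed linear relaxation, of which no strategy can guarantee more than $1-1/e$.

We then take i.i.d.\ bandits and a random number of pulls $H$, with a known distribution of finite mean. For every $N$ and every such distribution, we characterize the worst-case ratio of classical to online payout up to an absolute constant. If $\PP(H\ge t)=t^{-\alpha}$, the ratio is $\Theta((\log N)^{2-\alpha})$ for $1<\alpha<2$ and is bounded for $\alpha\ge2$. Its supremum over all distributions of $H$ is $(1+o(1))\ln N$. These lower bounds need only Bernoulli bandits.
\end{abstract}

\section{Introduction}

In the classical Bayesian bandit problem, a player has $N$ bandits with unknown payout distributions and divides $K$ pulls among them, switching freely. Roy, Thirumalai and Zurier \cite{RTZ} introduced an online version, in which the bandits arrive one at a time and an abandoned bandit is lost for good. Three lines of work bear on the cost of this restriction.

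\begin{itemize}
\item \emph{Long streams with regular priors.} With infinitely many bandits and a prior that follows a power law near the best possible payout, strategies that never return have asymptotically optimal loss \cite{BCZHS,BP,CH}. For finite streams of Bernoulli bandits with similar priors, \cite{RTZ} gives strategies within a constant factor of the best online loss. It leaves general priors and general payouts as future work.

\item \emph{Prophet inequalities.} If one pull reveals a bandit and pulls are plentiful, the problem becomes optimal stopping. For i.i.d.\ values the online player is guaranteed a fraction $0.745\ldots$ of the optimum, and this is tight \cite{HK,Kertz,CFHOV}. For independent values in random order the player can obtain $1-1/e$ \cite{EHLM}, even against a linear relaxation \cite{LS}. Streams of random length are studied in \cite{ABGMW}. In these models, learning does not use up the pulls needed for earning.

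\item \emph{Irrevocable policies.} Farias and Madan \cite{FM} showed that a player who never returns, but chooses the order of the bandits, can earn $1/8$ of the classical optimum. Guha and Munagala \cite{GM} improved this to $1/2$, which is tight against their relaxation, and obtained $1/4$ for an adversarial order. Their results also allow budgets on each bandit's reward, which we do not consider. To our knowledge, $1/2$ has remained the best general guarantee, even for i.i.d.\ bandits.
\end{itemize}

\subsection{Our Problem}

We compare the best online payout with the best classical payout, for arbitrary known priors and nonnegative payouts of finite mean. Following \cite{FM}, we call their ratio the \emph{price of irrevocability}.

For a known number of pulls and independent bandits in random order, the price is at most $5/3$ (Theorem \ref{thm:known}). The proof converts any classical strategy into an online one that collects, from each bandit separately, at least $3/5$ as much in expectation. The conversion also gives a $3/5$ guarantee for irrevocable strategies that choose the order and make several pulls per step (Corollary \ref{cor:multi}). We do not claim that $3/5$ is optimal.

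For a random number of pulls with finite mean and i.i.d.\ bandits, the price can be unbounded. We determine it up to an absolute constant for every horizon distribution and every $N$ (Theorem \ref{thm:unknown}). We then evaluate it for power-law horizons (Theorem \ref{thm:pareto}) and show that its worst case is $(1+o(1))\ln N$ (Theorem \ref{thm:log}).

\subsubsection{Motivation}

A classical strategy can leave a bandit half explored and resume it later. The analyses in \cite{FM,GM} simply delete these pauses. That loses track of \emph{when} each pull was made, and the resulting relaxation can be off by a factor of $2$. Our main idea is to turn each pause into a risk of abandoning the bandit, and to keep the bandit forever if it survives every risk. This can be done so that the expected number of pulls is preserved for every sequence of payouts.

We combine this with three known ideas. Cutting a run short is handled as in the truncation argument of \cite{GM}. Becoming more lenient along the stream is the approach of \cite{CFHOV}. Skipping at random to equalize the bandits' chances comes from \cite{Alaei,LS}.

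\subsubsection{An Application to Crowdsourcing}

In the application proposed in \cite{RTZ}, bandits are workers, pulls are tasks, and a dismissed worker cannot be rehired. Suppose the requester knows the distribution of worker skill and the number of tasks. By our first result, being unable to rehire then costs at most $40\%$ of the expected number of correct answers. If the number of tasks is heavy-tailed, there need be no such constant. Short trials use up the pool of workers before a long job can benefit from it, while long trials are too slow for a short job.

\subsection{Notation and Definitions}

Bandit $i$ has a payout distribution on $[0,\infty)$, drawn from a known prior $F_i$ independently of the other bandits. Its pulls are i.i.d.\ from that distribution, whose mean $\mu_i$ satisfies $\E\mu_i<\infty$. Since each pull is chosen before its payout is seen, we may credit it with $\mu_i$ when taking expectations. A \emph{fixed payout bandit} pays exactly $\mu_i$ on every pull. We study two cases.

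\begin{itemize}
\item (Known horizon case): There are $K$ pulls. The priors may differ.
\item (Unknown horizon case): There are $H\ge1$ pulls, where $H$ is independent of the bandits and $\E H<\infty$. The player knows only the distribution of $H$. The priors are all equal.
\end{itemize}

\begin{definition}[Classical and online payouts]
A \emph{classical} strategy may pull any bandit at any step. An \emph{online} strategy meets the bandits in uniformly random order and sees the index of the current one. It pulls that bandit as often as it wishes, possibly never, and then moves on permanently. We write $\OPT$ and $\ON$ for the suprema of the expected total payout over the two classes.
\end{definition}

Our strategies may leave pulls unused. Spending these on the last bandit, as in \cite{RTZ}, can only help. All our ratios compare payouts, and they do not imply the same ratios for the losses studied in \cite{RTZ}.

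\section{Known Horizon Case}\label{sec:known}

Throughout this section we rescale time, so that the $K$ steps are consecutive intervals of length $1/K$ in $[0,1)$.

\subsection{Bounds on any strategy with Fixed Payout Bandits}

Our benchmark is the standard time-indexed relaxation (see, for example, \cite{Ma}).

\begin{definition}[Schedules]
A \emph{schedule} for a bandit decides at each step whether to pull it or to pause, using only its earlier payouts and private randomness. Let $a(t)\in\{0,1\}$ indicate that it pulls at time $t$, and let $\ell(t)=\int_0^t a$. A family of schedules, one per bandit, is \emph{feasible} if $\sum_i\E a_i(t)\le1$ for every $t$. We write $\LP$ for the supremum of $K\sum_i\E[\mu_i\ell_i(1)]$ over feasible families.
\end{definition}

Every classical strategy gives a feasible family with the same expected payout from each bandit. The schedule for bandit $i$ runs the strategy with privately simulated copies of the other bandits. Hence $\ON\le\OPT\le\LP$. The following standard examples limit what we can hope for.

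\begin{lemma}\label{lem:limits}
With i.i.d.\ fixed payout bandits, $\OPT/\LP$ can be smaller than any constant above $1-1/e$, and $\ON/\OPT$ can be smaller than $0.746$.
\end{lemma}

\begin{proof}
Let each $\mu_i$ be $1$ with probability $1/N$ and $0$ otherwise. Pull bandit $i$ at step $i$ and, if it pays, at every step after $N$. This is feasible, so $\LP\ge K-N$, while $\OPT\le K(1-(1-1/N)^N)$. Let $K\to\infty$ and then $N\to\infty$.

For any distribution of fixed payouts, $\OPT\ge(K-N)\E\max_i\mu_i$. The position of the bandit that an online strategy pulls at a given step is a stopping time for the stream of means. So $\ON\le Kv$, where $v$ is the optimal stopping value. The infimum of $v/\E\max_i\mu_i$ over $N$ and over distributions is $0.745\ldots$ \cite{HK,Kertz}.
\end{proof}

\subsection{Removing the pauses from a schedule}

Given a schedule, define its \emph{impatience} at time $t$ to be
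\[
X(t)=\int_0^t\frac{1-a(v)}{1-\ell(v)}\,dv .
\]
It grows only during pauses. For $t<1$ we have $X(t)\le(t-\ell(t))/(1-\ell(t))\le t$.

\begin{definition}[Running with patience $\xi$]
Let $\xi\in[0,1)$. Simulate the schedule, making its pulls for real and passing over its pauses at no cost. If the impatience exceeds $\xi$, abandon the bandit. If the simulation ends first, keep the bandit forever.

We write $\tau_\xi$ for the fraction of the $K$ pulls that this rule requests. If $\xi<X(1)$, then $\tau_\xi=\ell(t_\xi)<1$, where $t_\xi=\inf\{t:X(t)>\xi\}$. Otherwise $\tau_\xi=1$.
\end{definition}

\begin{example}
Let $K=2$, and let the schedule pause once and then pull once. Then $X(1)=1/2$. With patience below $1/2$ we skip the bandit, and otherwise we pull it twice. A uniformly random patience gives one pull on average.
\end{example}

Note that $\tau_\xi$ is nondecreasing in $\xi$. Put $I_\xi=\int_0^\xi(\tau_\xi-\tau_\eta)\,d\eta\ge0$. For a family of schedules, define
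\[
m(\xi)=\sum_i\E\tau_{i,\xi},\qquad
\phi(\xi)=\sum_i\E[\tau_{i,\xi}(1-\tau_{i,\xi})],\qquad
J(\xi)=\sum_i\E[(1-\tau_{i,\xi})I_{i,\xi}].
\]
Here $m$ is the total demand for pulls. The term $\phi$ measures runs of intermediate length, which have no counterpart in a prophet inequality. The next lemma shows that such runs force the demand to shift toward high patience.

\begin{lemma}\label{lem:pause}
For every feasible family of schedules, the following hold.
\begin{enumerate}
\item[(a)] $\int_0^1\tau_{i,\xi}\,d\xi=\ell_i(1)$ for every $i$ and every outcome.
\item[(b)] For every concave, nonincreasing $C^1$ function $\psi\ge0$ on $[0,1]$,
\[
\int_0^1\Big[\psi m+|\psi'|\big((1-\xi)\phi+J\big)\Big]d\xi\le\int_0^1\psi\,d\xi .
\]
\item[(c)] $\phi(\xi)\le\frac13+2J(\xi)$ for every $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a bandit and an outcome. The map $\xi\mapsto t_\xi$ inverts $X$ on the pauses, where $dt=(1-\tau_\xi)\,d\xi$. So for bounded measurable $f$,
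\begin{equation}\label{eq:change}
\int_0^1(1-\tau_\xi)f(t_\xi)\,d\xi=\int_0^1(1-a(t))f(t)\,dt,
\end{equation}
where the left integrand is zero for $\xi\ge X(1)$. Taking $f=1$ gives (a).

For $\xi<X(1)$, taking $f$ to be the indicator of $[0,t_\xi)$ gives $\int_0^\xi(1-\tau_\eta)\,d\eta=t_\xi-\tau_\xi$. Equivalently, $t_\xi-\xi=(1-\xi)\tau_\xi+I_\xi$. Taking $f=\psi$ and using concavity,
\begin{align*}
\int_0^1\psi a\,dt&=\int_0^1\Big[\psi(\xi)\tau_\xi+(1-\tau_\xi)\big(\psi(\xi)-\psi(t_\xi)\big)\Big]d\xi\\
&\ge\int_0^1\Big[\psi(\xi)\tau_\xi+|\psi'(\xi)|(1-\tau_\xi)\big((1-\xi)\tau_\xi+I_\xi\big)\Big]d\xi .
\end{align*}
Summing expectations over the bandits and using feasibility gives (b).

For (c), it suffices to show that $\tau=\tau_\xi$ satisfies
\begin{equation}\label{eq:third}
(1-\tau)(\tau-2I_\xi)\le\int_0^1(1-t)^2a(t)\,dt,
\end{equation}
because the expectations of the right sides sum to at most $\int_0^1(1-t)^2dt=1/3$. This is trivial unless $0<\tau<1$. In that case let $S=\{t<t_\xi:a(t)=1\}$, which has measure $\tau$. The average of $\ell(t)$ over $S$ is $\tau/2$. Let $d$ be the average of $t-\ell(t)$ over $S$. By Fubini's theorem and \eqref{eq:change},
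\[
\tau d=\int_0^{t_\xi}(1-a(v))(\tau-\ell(v))\,dv=\int_0^\xi(1-\tau_\eta)(\tau-\tau_\eta)\,d\eta\le I_\xi .
\]
Using $xy\le((x+y)/2)^2$ and then Jensen's inequality,
\[
(1-\tau)(\tau-2I_\xi)\le\tau(1-\tau)(1-2d)\le\tau\Big(1-\frac\tau2-d\Big)^2\le\int_S(1-t)^2\,dt .
\]
This proves \eqref{eq:third}.
\end{proof}

\subsection{An online strategy for all priors and all $K$}

Our strategy starts with no patience and becomes more patient along the stream. Index the stream by $u\in[0,1]$. We will maintain a lower bound $g(u)$ on the expected fraction of pulls remaining, and raise the patience at a rate proportional to $g$. Every patience level then receives the same weight, so Lemma \ref{lem:pause}(a) applies. The next lemma says that we reach full patience before the stream or the pulls run out.

\begin{lemma}\label{lem:ode}
For every feasible family there are a number $U<1$, an increasing $C^1$ bijection $\xi:[0,U]\to[0,1]$, and a positive function $g$ on $[0,U]$ such that
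\[
g(u)=\tfrac35\,\xi'(u)=1-\int_0^u\Big[g(v)\,m(\xi(v))+\tfrac12\phi(\xi(v))\Big]dv .
\]
\end{lemma}

The proof uses parts (b) and (c) of Lemma \ref{lem:pause} and is in the appendix.

\begin{theorem}[Known horizon]\label{thm:known}
Let the bandits be independent and arrive in random order, and let $K$ be known. For every feasible family of schedules, there is an online strategy whose expected payout from each bandit $i$ is at least $\frac35K\,\E[\mu_i\ell_i(1)]$. In particular,
\[
\ON\ge\tfrac35\,\LP\ge\tfrac35\,\OPT .
\]
\end{theorem}

\begin{proof}
Draw $N$ uniform points of $[0,1]$ and assign them in increasing order to the arriving bandits. Since the order is random, the point $U_i$ assigned to bandit $i$ is uniform, independently over $i$. If $U_i>U$, skip bandit $i$. Otherwise, with a probability $\rho_i(U_i)$ defined below, run it with patience $\xi(U_i)$ until it is abandoned or the pulls run out. With the remaining probability, skip it.

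Let $T_i$ be the fraction of pulls that bandit $i$ requests, with $T_i=0$ if it is skipped. The pairs $(U_i,T_i)$ are independent. The fraction of pulls left at point $u$ is $s(u)=(1-\sum_{j:U_j<u}T_j)_+$. Let $s_i(u)$ be the same expression with $j=i$ omitted, and let $z_i(u)=\E s_i(u)$. We choose the probabilities so that
\begin{equation}\label{eq:rho}
\rho_i(u)=\frac{g(u)}{\max\{g(u),z_i(u)\}} .
\end{equation}
Such a choice exists. Replacing $\rho$ by $\tilde\rho$ changes $z_i(u)$ by at most $\sum_j\int_0^u|\rho_j-\tilde\rho_j|$, and the right side of \eqref{eq:rho} is $1/g(U)$-Lipschitz in $z_i(u)$. So Picard iteration converges uniformly to a solution.

We claim that $z_i\ge g$. Let $f(s)=(s+s^2)/2$. Since $f\le0$ on $[-1,0]$, all $s,\tau\in[0,1]$ satisfy
\[
f(s)-f((s-\tau)_+)\le f(s)-f(s-\tau)=s\tau+\tfrac12\tau(1-\tau).
\]
Sum this over the bandits arriving before $u$. A bandit $i$ arriving at $v$ finds the fraction $s_i(v)$, which is independent of everything about that bandit. Since $\rho_iz_i\le g$ and $\rho_i\le1$,
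\begin{align*}
1-\E f(s(u))&\le\sum_i\int_0^u\rho_i(v)\,\E\Big[z_i(v)\tau_{i,\xi(v)}+\tfrac12\tau_{i,\xi(v)}(1-\tau_{i,\xi(v)})\Big]dv\\
&\le\int_0^u\Big[g(v)\,m(\xi(v))+\tfrac12\phi(\xi(v))\Big]dv=1-g(u).
\end{align*}
Hence $z_i(u)\ge\E s(u)\ge\E f(s(u))\ge g(u)$, as claimed. It follows that $\rho_iz_i=g$.

Bandit $i$ receives the fraction $\min\{T_i,s_i(U_i)\}\ge T_i\,s_i(U_i)$ of the pulls. Its expected payout is therefore at least
\[
K\int_0^U g(u)\,\E[\mu_i\tau_{i,\xi(u)}]\,du=\tfrac35K\int_0^1\E[\mu_i\tau_{i,\xi}]\,d\xi=\tfrac35K\,\E[\mu_i\ell_i(1)],
\]
by Lemma \ref{lem:ode} and Lemma \ref{lem:pause}(a).
\end{proof}

\begin{corollary}\label{cor:multi}
Suppose up to $k$ distinct bandits may be pulled at each of $K$ steps, and the player may start the bandits in any order. Some strategy that pulls each bandit only during one block of consecutive steps earns at least $3/5$ as much as any given unrestricted strategy.
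\end{corollary}

\begin{proof}
The given strategy yields schedules with $\sum_i\E a_i(t)\le k$. Assign each bandit independently to one of $k$ lanes, uniformly at random. Within a lane, let a bandit follow its schedule if it is assigned there, and always pause otherwise. This family is feasible, and a schedule that always pauses has $\tau_\xi=0$. Apply Theorem \ref{thm:known} to the lanes in parallel and add the payouts.
\end{proof}

\section{Unknown Horizon Case}\label{sec:unknown}

The bandits are now i.i.d., with $\bar\mu=\E\mu_i>0$. Put
\[
\gamma_t=\PP(H\ge t),\qquad\Gamma(x)=\E(H-x)_+ .
\]
The $t$th pull has \emph{weight} $\gamma_t$, so this setting covers every summable nonincreasing discount sequence in the sense of \cite{BF}. The function $\Gamma$ is convex and nonincreasing. For an integer $t$, $\Gamma(t)$ is the total weight of the pulls after the $t$th. We write $\Price_N(H)$ for the supremum of $\OPT/\ON$ over all priors.

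We will show that the price is governed by a question that involves no prior: how fast should the player move through the stream?

\begin{definition}[Pacing number]
A \emph{pacing} is a sequence $n=(n_1,\dots,n_{N-1})$ of nonnegative integers. Let $t_j=n_1+\dots+n_j$. For $p\in(0,1]$, put
\[
A(p)=\sum_{t\ge1}\gamma_t\min\{pt,N\},\qquad
B_n(p)=\Gamma(0)+\sum_{j<N}\Gamma(t_j)\min\{pn_j,1\}.
\]
The \emph{pacing number} is
\[
\Pi_N(H)=\inf\ \sup_{0<p\le1}\frac{A(p)}{\E B_n(p)},
\]
where the infimum is over random pacings $n$ taking finitely many values.
\end{definition}

To interpret this, suppose one Bernoulli bandit has mean $p$ and the rest have mean $0$. Then $A(p)$ measures how well we find it by cycling through the bandits, and $B_n(p)$ measures how well we find it by giving the $j$th bandit $n_j$ trials. Since $B_n(1)\le\sum_{k=0}^{N-1}\Gamma(k)=A(1)$, we always have $\Pi_N(H)\ge1$.

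\begin{theorem}[Unknown horizon]\label{thm:unknown}
For i.i.d.\ bandits, every $N$, and every horizon distribution with finite mean,
\[
\tfrac14\,\Pi_N(H)\le\Price_N(H)\le37\,\Pi_N(H).
\]
The lower bound holds even if only Bernoulli bandits are allowed.
\end{theorem}

\subsection{Lower bounds with Bernoulli Bandits}

Call a Bernoulli bandit of positive mean a \emph{needle}. For a given strategy, let $W_j(p)$ be the expected weight of the pulls it gives to the $j$th bandit, when that bandit is the only needle and has mean $p$. Let $A^*(p)$ be the value of $\sum_jW_j(p)$ for the classical strategy that cycles through the bandits until one pays and then stays with it.

\begin{lemma}\label{lem:needle}
We have $A^*\ge A/4$. Moreover, for every finite nonzero measure $\nu$ on an interval $[p_0,1]$ with $p_0>0$, Bernoulli priors show that
\[
\Price_N(H)\ge\frac{\int A^*\,d\nu}{\sup_n\int B_n\,d\nu}.
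\]
\end{lemma}

\begin{proof}
Let $k_j$ be the number of turns that bandit $j$ has in the first $t$ steps of the cycle. If it is the only needle, it is pulled at step $t$ with probability at least $1-(1-p)^{k_j}\ge\frac12\min\{pk_j,1\}$. Also $\sum_j\min\{pk_j,1\}\ge\frac12\min\{pt,N\}$, since the sum equals $pt$ for $t\le N$, and every $k_j\ge t/(2N)$ for $t>N$. This gives $A^*\ge A/4$.

Now give each bandit a mean in $dp$ with probability $\varepsilon\,\nu(dp)/p$, and mean $0$ otherwise. Two or more needles occur with probability $O(\varepsilon^2)$, and the total weight $\E H$ is finite. So, uniformly over strategies, the expected payout is $\varepsilon\int\sum_jW_j\,d\nu+O(\varepsilon^2)$.

Consider an online strategy, which we may take to be deterministic, and number the bandits in order of arrival. Let $n_j$ be the number of times it pulls the $j$th bandit if it sees only zeros. With $t_0=0$, we have
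\[
W_j(p)\le\Gamma(t_{j-1})-(1-p)^{n_j}\Gamma(t_j)\quad(j<N),\qquad W_N(p)\le\Gamma(t_{N-1}).
\]
These bounds sum to $\Gamma(0)+\sum_{j<N}(1-(1-p)^{n_j})\Gamma(t_j)\le B_n(p)$. If some $n_j$ is infinite, the terms of this sum from $j$ onward vanish, so we may replace those entries of $n$ by zero. Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:unknown}]
By dominated convergence, $A$ is continuous and $A(p)\to0$ as $p\to0$. Choose $p_0>0$ with $A(p_0)\le\Gamma(0)$. The ratio $A(p)/\E B_n(p)$ is at most $1$ for $p\le p_0$ and at least $1$ for $p=1$. So the supremum defining $\Pi_N(H)$ may be taken over $[p_0,1]$.

The form $\int(\E B_n/A)\,d\pi$ is bilinear in the law of $n$ and the probability measure $\pi$ on $[p_0,1]$. It is weakly continuous in $\pi$, which ranges over a compact convex set. By the minimax theorem \cite{Sion}, some $\pi$ satisfies $\int(B_n/A)\,d\pi\le1/\Pi_N(H)$ for every pacing $n$. Apply Lemma \ref{lem:needle} with $d\nu=d\pi/A$.
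\end{proof}

\subsection{Matching strategies for general payouts}

Fix a classical strategy, and let $r_t$ be the expected payout of its $t$th pull, so that it earns $\sum_t\gamma_tr_t$. We turn it into single-bandit rules of the kind used in budgeted learning \cite{GM,Guha}.

To apply \emph{test $t$} to a bandit, put it in a uniformly random position among $N-1$ simulated bandits. Run the classical strategy for $t-1$ steps, pulling the real bandit when asked. \emph{Accept} the bandit if the strategy would pull it at step $t$. Writing $\mu$ for its mean, we have
\begin{equation}\label{eq:test}
\E[\text{pulls}]=\frac{t-1}N,\qquad\PP(\text{accept})=\frac1N,\qquad\E[\mu;\text{accept}]=\frac{r_t}N .
\end{equation}
In particular, $r_t\le N\bar\mu$. The upper bound in Theorem \ref{thm:unknown} follows by adding the next two lemmas, since $\Pi_N(H)\ge1$.

\begin{lemma}
$\sum_{t\le N}\gamma_tr_t\le32\,\ON$.
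\end{lemma}

\begin{proof}
Let $t\le N$, and consider the event that the strategy asks for the real bandit within $t$ steps. It has some probability $q\le t/N$ and is determined by the simulation alone. Define the \emph{boosted test} as follows: with probability $qN/t$, run test $t$ conditioned on this event, and otherwise reject at once. This multiplies all three quantities in \eqref{eq:test} by $N/t$.

With probability $1/8$, apply boosted test $t$ to the $t$th bandit of the stream, and otherwise skip it. If it is accepted, continue until it has been pulled at least $\lceil t/2\rceil$ times, and then move on. Each bandit uses at most $1/4$ pulls in expectation. By Markov's inequality, with probability at least $1/2$ the $t$th bandit is reached after at most $\lfloor t/2\rfloor$ pulls. Its first $\lceil t/2\rceil$ pulls then have weight at least $\gamma_t$ each. So it earns at least $\frac12\cdot\frac18\cdot\frac{r_t}t\cdot\frac t2\gamma_t=\gamma_tr_t/32$.
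\end{proof}

\begin{lemma}
$\sum_{t>N}\gamma_tr_t\le5\,\Pi_N(H)\,\ON$.
\end{lemma}

\begin{proof}
For $x\ge0$, let
\[
w(x)=\sup\Big\{\sum_{t>N}q_tr_t:\ q_t\ge0,\ \sum_{t>N}q_t\le1,\ \sum_{t>N}tq_t\le x\Big\}.
\]
This function is concave, nondecreasing, and at most $N\bar\mu$. It is linear on $[0,N]$ with $w(0)=0$. It is therefore a positive mixture of the functions $\min\{x,T\}$ with $T\ge N$. Writing $T=N/p$, we get a measure $\nu$ on $(0,1]$, of mass at most $\bar\mu$, with $w(x)=\int\min\{px,N\}\,d\nu$. Since $r_t\le w(t)$ for $t>N$,
\[
\sum_{t>N}\gamma_tr_t\le\int A\,d\nu\le\Pi_N(H)\,\sup_n\int B_n\,d\nu .
\]
It remains to show that $\int B_n\,d\nu\le5\,\ON$ for every pacing $n$.

For the $j$th bandit, $j<N$, take weights $q_t$ that nearly attain $w(Nn_j)$. Apply test $t$ with probability $q_t/2$, and skip the bandit with the remaining probability. Keep the first accepted bandit forever. By \eqref{eq:test}, testing the $j$th bandit takes at most $n_j/2$ pulls in expectation and accepts with probability at most $1/(2N)$. Its value $\E[\mu;\text{accept}]$ is arbitrarily close to $w(Nn_j)/(2N)$.

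The $j$th bandit is thus reached with probability at least $1/2$. Given this, the expected number of earlier pulls is at most $t_j$, since conditioning on a rejection at most doubles the expected length of a test. By Jensen's inequality, the expected weight remaining is at least $\Gamma(t_j)$. Hence
\[
\ON\ge\frac14\sum_{j<N}\Gamma(t_j)\frac{w(Nn_j)}N=\frac14\int\big(B_n-\Gamma(0)\big)\,d\nu .
\]
Keeping the first bandit forever gives $\ON\ge\Gamma(0)\bar\mu\ge\int\Gamma(0)\,d\nu$. Together these prove the claim.
\end{proof}

\subsection{Heavy-tailed horizons}

We now evaluate the price in two situations. Both proofs are in the appendix.

\begin{theorem}[Power-law horizons]\label{thm:pareto}
Let the bandits be i.i.d., and let $\PP(H\ge t)=t^{-\alpha}$ for integers $t\ge1$, where $\alpha>1$ is fixed. As $N\to\infty$,
\[
\Price_N(H)=\begin{cases}\Theta\big((\log N)^{2-\alpha}\big)&\text{if }1<\alpha<2,\\ \Theta(1)&\text{if }\alpha\ge2.\end{cases}
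\]
\end{theorem}

\begin{theorem}[The worst horizon]\label{thm:log}
For i.i.d.\ bandits, the supremum of $\Price_N(H)$ over all horizon distributions with finite mean is $(1+o(1))\ln N$ as $N\to\infty$. The same holds if only Bernoulli bandits are allowed.
\end{theorem}

\section{Conclusion and Future Work}

How much it costs never to go back depends on what the player knows about the horizon. With a known horizon and a random order, the price is at most $5/3$ for all independent priors on nonnegative payouts of finite mean. With a random horizon and i.i.d.\ bandits, it is the pacing number up to a constant factor, and rare Bernoulli needles are essentially the worst case.

\subsection{Future Work}

We have not found the exact price for a known horizon. By Lemma \ref{lem:limits} and Theorem \ref{thm:known}, it lies between $1.34$ and $5/3$. The best online fraction of $\LP$ lies between $3/5$ and $1-1/e\approx0.632$, and it would be interesting to know whether the upper value is attained. Our strategies also need to sample from the priors, and we do not know what remains possible without that ability.

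\appendix

\section{Proofs of statements in Sections \ref{sec:known} and \ref{sec:unknown}}

\subsection{Proof of Lemma \ref{lem:ode}}

\begin{proof}
Let $c=3/5$. Taking $\xi$ as the independent variable, we must show that
\begin{equation}\label{eq:ode}
\frac{dg}{d\xi}=-c\Big(m+\frac\phi{2g}\Big),\qquad\frac{du}{d\xi}=\frac cg,\qquad g(0)=1,\quad u(0)=0
\end{equation}
has an absolutely continuous solution on $[0,1]$ with $g>0$ and $U=u(1)<1$.

Multiply $m$, $\phi$ and $J$ by a factor $\sigma\in[0,1]$. This preserves (b) and (c) of Lemma \ref{lem:pause}. Call $\sigma$ \emph{good} if the required solution exists. Clearly $\sigma=0$ is good. For good $\sigma$, regard $g$ and $\xi$ as functions of $u\in[0,U]$, and put
\[
\lambda(u)=\tfrac53-u-\tfrac23u^3=\tfrac13(1-u)(5+2u+2u^2),\qquad\kappa(u)=-\lambda'(u)=1+2u^2 .
\]
We will show that every good $\sigma$ satisfies
\begin{equation}\label{eq:margin}
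\lambda(U)g(U)\ge10^{-3}.
\end{equation}
This bounds $g$ and $1-U$ away from zero uniformly. The right sides of \eqref{eq:ode} are Lipschitz in $(g,\sigma)$ when $g$ is bounded away from zero, since $m,\phi\le N$. By Gr\"onwall's inequality, every value within a fixed distance of a good value is then good. So $\sigma=1$ is good, as required.

To prove \eqref{eq:margin}, let $R(u)=\int_u^Ug=c(1-\xi(u))$. The function $\psi(\xi)=\lambda(u(\xi))$ is nonnegative and has derivative $-c\kappa/g$. It is concave, because $\kappa$ increases and $g$ does not. Applying Lemma \ref{lem:pause}(b) and substituting $c\,d\xi=g\,du$ gives
\[
\int_0^U(\lambda gm+\kappa R\phi+c\kappa J)\,du\le\int_0^U\lambda g\,du .
\]
Also, $-\frac{d}{du}(\lambda g)=\kappa g+\lambda gm+\lambda\phi/2$. With $\Delta=\lambda/2-\kappa R$, it follows that
\begin{equation}\label{eq:master}
\tfrac53-\lambda(U)g(U)\le\int_0^U\big[(\lambda+\kappa)g+\Delta\phi-c\kappa J\big]\,du .
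\end{equation}

We next check that $2\Delta\le c\kappa$. Since $g\le1$, we have $R\ge(c-u)_+$. For $u\le c$ this gives
\[
c\kappa-2\Delta\ge\kappa\,(3c-2u)-\lambda=\tfrac2{15}-u+\tfrac{18}5u^2-\tfrac{10}3u^3 .
\]
On $[0,\frac12]$ this cubic is at least $\frac2{15}-u+\frac{29}{15}u^2$, which has negative discriminant. On $[\frac12,\frac35]$ it is concave and exceeds $0.1$ at both ends. For $u>c$ we have $2\Delta\le\lambda(c)\le c\kappa(c)\le c\kappa(u)$, where the middle step is the positivity of the cubic at $c$. So Lemma \ref{lem:pause}(c) gives
\[
\Delta\phi-c\kappa J\le\Delta_+\big(\tfrac13+2J\big)-c\kappa J\le\tfrac13\Delta_+=\tfrac13\Delta+\tfrac13\Delta_- .
\]

Extend $g$ and $R$ by zero to $[0,1]$, so that $g$ is nonincreasing and $\int_0^1g=c$. The right side of \eqref{eq:master} is then at most $\int_0^1[(\lambda+\kappa)g+\Delta/3+\Delta_-/3]$. We have $\int_0^1\lambda=1$ and $\int_0^1\kappa R=\int_0^1g\,(\frac53-\lambda)$. Therefore
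\begin{align*}
\int_0^1\big[(\lambda+\kappa)g+\tfrac13\Delta\big]
&=\tfrac16+\int_0^1g\,\big(\tfrac43\lambda+\kappa-\tfrac59\big)\\
&=\tfrac16+\int_0^1g\,\big(\tfrac{22}9+\tfrac29(1-4u)(1-u)^2\big)\\
&\le\tfrac16+\tfrac{22}{15}+\tfrac29\int_0^{1/4}(1-4u)\,du=\tfrac{49}{30}+\tfrac1{36}.
\end{align*}
Finally, monotonicity of $g$ gives $R\le c(1-u)$, so $-\Delta\le(1-u)(26u^2-10u-7)/30$. This is negative for $u\le0.7$ and at most $0.3(1-u)$ otherwise. Thus $\frac13\int_0^1\Delta_-\le0.0045$. Substituting in \eqref{eq:master},
\[
\lambda(U)g(U)\ge\tfrac1{30}-\tfrac1{36}-0.0045>10^{-3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:pareto}}

\begin{proof}
By Theorem \ref{thm:unknown}, it suffices to estimate $\Pi_N(H)$. Implied constants depend only on $\alpha$.

If $\alpha>2$, then $A(p)\le\sum_tt\gamma_t<\infty$ and $B_n\ge1$, so the pacing number is bounded. If $\alpha=2$, then $A(p)\lesssim p(1+\ln(N/p))\lesssim1+p\ln N$. The pacing with every $n_j=1$ has $B_n(p)\gtrsim1+p\ln N$, so the pacing number is again bounded.

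Now let $\theta=2-\alpha\in(0,1)$. Then $\Gamma(t)\asymp(1+t)^{\theta-1}$, and splitting the sum at $t=N/p$ gives $A(p)\asymp N^\theta p^{1-\theta}$.

For the upper bound, let $L=\lceil(\log_2N)/(1-\theta)\rceil$ and $b=\lfloor(N-1)/L\rfloor$. Use consecutive blocks $k=0,\dots,L-1$ of $b$ bandits each, with $n_j=2^k$ in block $k$ and $n_j=0$ afterward. Suppose $2^{-k-1}<p\le2^{-k}$ with $k<L$. Every $j$ in block $k$ has $pn_j>1/2$ and $t_j\le2b/p$. So
\[
B_n(p)\gtrsim b\,(b/p)^{\theta-1}\gtrsim L^{-\theta}A(p).
\]
If instead $p\le2^{-L}$, then $A(p)\lesssim1\le B_n(p)$. Hence $\Pi_N(H)\lesssim(\log N)^\theta$.

For the lower bound, let $p_k=2^{-k}$ for $1\le k\le M=\lfloor\frac\theta2\log_2N\rfloor$, so that $A(p_k)\gtrsim N^{\theta/2}$. Take any pacing. Capping each $n_j$ at $N$ decreases no $B_n(p_k)$, so assume $n_j\le N$. Summing two geometric series gives $\sum_kp_k^{\theta-1}\min\{p_kn_j,1\}\lesssim n_j^{1-\theta}$. By H\"older's inequality, with sums over the $j$ that have $n_j>0$,
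\[
\sum_{k\le M}\frac{B_n(p_k)}{A(p_k)}\lesssim1+N^{-\theta}\sum_j\Big(\frac{n_j}{t_j}\Big)^{1-\theta}\le1+\Big(\sum_j\frac{n_j}{t_j}\Big)^{1-\theta}\lesssim(\log N)^{1-\theta}.
\]
The last step uses $\sum_jn_j/t_j\le\sum_{i\le N^2}1/i$. So for every random pacing, some $k$ has $\E B_n(p_k)/A(p_k)\lesssim(\log N)^{1-\theta}/M\lesssim(\log N)^{-\theta}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:log}}

\begin{proof}[Proof of the lower bound]
Fix $N$ and $M=\lceil N/\ln N\rceil$, and let the integer $Q$ tend to infinity. For $1\le k\le M$, put $T_k=Q^{2k}$ and $p_k=Q^{1-2k}$. Define $\omega_k>0$ by $\sum_{i=k}^M\omega_i=1/k$. Let $\PP(H=T_k)$ be proportional to $\omega_k/T_k$, so that
\[
\Gamma(t)=\Gamma(0)\sum_k\omega_k(1-t/T_k)_+ .
\]
Let $\nu$ put unit mass on each $p_k$. Cycling finds a needle of mean $p_k$ in expected time $O(N/p_k)=o(T_k)$. So $A^*(p_k)\ge(1-o(1))N\Gamma(0)/k$.

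Now take any pacing, and set $T_0=0$. If $T_{i-1}\le n_j<T_i$, then $\Gamma(t_j)\le\Gamma(0)/i$ and $\sum_k\min\{p_kn_j,1\}\le i+M/Q$. If $n_j\ge T_M$, then $\Gamma(t_j)=0$. Hence $\int B_n\,d\nu\le\Gamma(0)(M+N+o(1))$, uniformly in $n$. By Lemma \ref{lem:needle}, the supremum of the price is at least $N\ln M/(M+N)$, which is $(1-o(1))\ln N$ as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Fix a horizon distribution, a prior, and a classical strategy with payouts $r_t$. Put $L=1+\ln N$ and $\delta=L^{-1/2}$, and take $N$ large enough that $\delta\le1/2$. Let $t^*$ be the first integer with $\Gamma(t^*)<\Gamma(0)/N$. Since $r_t\le N\bar\mu$,
\begin{equation}\label{eq:tail}
\sum_{t>t^*}\gamma_tr_t\le\Gamma(0)\bar\mu\le\ON .
\end{equation}
For $t\le t^*$, let $q_t=\gamma_t/\Gamma(\delta(t-1))$. Since $\gamma_t=\Gamma(t-1)-\Gamma(t)$ and $\Gamma$ is nonincreasing,
\begin{equation}\label{eq:q}
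q_t\le\min\Big\{1,\ln\frac{\Gamma(t-1)}{\Gamma(t)}\Big\},\qquad\sum_{t:\ \delta x<t-1\le x}q_t\le1\quad(0\le x<t^*).
\end{equation}
For the second bound, each denominator is at least $\Gamma(\delta x)$ and the numerators sum to at most $\Gamma(\delta x)$. The first bound gives $\sum_tq_t\le L$.

Lay intervals of lengths $Nq_1/L,\dots,Nq_{t^*}/L$ end to end in $[0,N]$. The $j$th bandit draws an independent uniform point of $[j-1,j)$. If the point lies in interval $t$, the bandit gets \emph{label} $t$ and we apply test $t$ to it. Bandits without labels are skipped. An accepted bandit with label $t$ is kept until the total number of pulls is at least $b_t$, the least integer with $\Gamma(b_t)\le\delta\,\Gamma(\delta(t-1))$.

Consider a bandit with label $t$, and put $x=t-1$ and $y=\lfloor\delta x/2\rfloor$. The earlier bandits are independent of it and have labels at most $t$. We claim that with probability $1-O(\delta)$ it is reached after at most $\delta x$ pulls. There are two ways this can fail.

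First, the earlier tests may use more than $\delta x/2$ pulls. By \eqref{eq:test} and \eqref{eq:q}, their expected number of pulls is at most
\[
\frac1L\sum_{s\le t}q_s(s-1)\le\frac xL(1+\delta+\delta^2+\cdots)\le\frac{2x}L .
\]
So this has probability at most $4/(\delta L)=4\delta$.

Second, an earlier bandit may be accepted with a label $s$ such that $b_s>y$. Such a label satisfies $\Gamma(y)>\delta\,\Gamma(s-1)$. By the first bound in \eqref{eq:q}, the labels of this kind with $s\le y$ have $\sum q_s\le\ln(1/\delta)$, and $s=y+1$ adds at most $1$. The others satisfy $\delta^2x<s-1\le x$, and add at most $2$ by the second bound. So this has probability at most $(3+\ln(1/\delta))/L=O(\delta)$.

If neither happens, the bandit is reached after at most $y+\delta x/2\le\delta x$ pulls, as claimed. If it is then accepted, it collects weight at least $\Gamma(\delta x)-\Gamma(b_t)\ge(1-\delta)\Gamma(\delta x)$. The expected number of bandits with label $t$ is $Nq_t/L$, so
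\[
\ON\ge(1-O(\delta))\sum_{t\le t^*}\frac{Nq_t}L\cdot\frac{r_t}N\cdot\Gamma(\delta(t-1))=\frac{1-O(\delta)}L\sum_{t\le t^*}\gamma_tr_t .
\]
Together with \eqref{eq:tail}, this gives $\OPT\le(\ln N+O(\sqrt{\ln N}))\,\ON$, with an absolute implied constant.
\end{proof}

\end{document}
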